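\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Entropy Functions on Cones Spanned by a Matroid and Several Rank-One Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy functions on the ray of a connected matroid of rank at least 2 form a discrete set, and one rank-1 matroid can fill the gaps only if its support is the whole matroid. We ask when several rank-1 matroids fill them together. If the matroid is linear, or entropic and simple, we prove that the resulting cone is all-entropic exactly when every two nonparallel elements lie in a common support. Necessity comes from a conditional information inequality with a single constraint: if the Shannon equalities of an extreme ray hold up to $\delta$ and two of its nonloops are exactly independent, then every joint entropy is within $O(\delta)$ of the logarithm of an integer, whatever the alphabet sizes. We also determine the all-entropic faces of every dimension of the polymatroidal region in degree at most 4, and in degree 5 when the extreme rays of the face are entropic. Finally, on the 3-dimensional face spanned by $U_{2,3}$ and two copies of $U_{1,2}$, we show that the condition of Mat\'u\v{s} is sufficient and asymptotically necessary.
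\end{abstract}

\section{Introduction}
Consider finite-valued random variables $X_i$ indexed by $N_n=\{1,\dots,n\}$. Their \emph{entropy function} assigns to $A\subseteq N_n$ the number $\bh(A)=H(X_A)$, measured here in nats. These functions make up the \emph{entropy region} $\Gamma_n^*$. Each of them vanishes on $\varnothing$ and is monotone and submodular. The set functions with these three properties are the \emph{polymatroids}, and they form a polyhedral cone $\Gamma_n$, the \emph{polymatroidal region}. For a face $F$ of $\Gamma_n$ we write $F^*=F\cap\Gamma_n^*$.

In 1997, Zhang and Yeung found that $a\br_{U_{2,3}}$ is an entropy function only when $e^a$ is an integer \cite{zy97}. The same gaps occur for every connected matroid $M$ of rank at least 2 \cite{matus94,ccb}. In 2006, Mat\'u\v{s} showed that adding $b$ times $U_{1,2}$ to $a\br_{U_{2,3}}$ gives an entropy function exactly when $a+b\ge\log\lceil e^a\rceil$ \cite{matus06}. In 2012, Chen and Yeung showed that adding $U_{1,1}$ gives no new value of $a$ \cite{cy}. The 2-dimensional faces of $\Gamma_4$ were then settled in \cite{lc1,lc2,lc3}. In 2026, He and Chen sorted the faces spanned by $M$ and one rank-1 matroid into four types, and went on to faces spanned by two matroids \cite{hc1,hc2}. For entropic $M$, a face of the first kind is all-entropic only if the rank-1 matroid is supported on all nonloops of $M$.

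Less is known in higher dimension. The interior of $\overline{\Gamma_n^*}$ and the relative interior of its tight part consist of entropy functions \cite{matus07,mc}. Restrictions on the distributions on some faces of $\Gamma_3$ of dimension 3 and 4 appear in \cite{hcg,tt}. One 3-dimensional face of $\Gamma_4$ is treated in \cite{lc3}, and a nonlinear piece of the boundary of $F^*$ on a 3-dimensional face of $\Gamma_3$ is found in \cite{inj}.

In this paper, we ask whether several rank-1 matroids, none of which fills the gaps of $M$, can fill them together. They can, and the condition concerns only pairs of elements. For $M$ linear, or entropic and simple, the cone is all-entropic if and only if every two nonparallel elements lie in the support of one of the rank-1 matroids (Theorem~\ref{main}, which also allows loops and other extreme rays).

The main work is to show that one missing pair preserves the gaps, although all other Shannon equalities of $M$ may then fail. Theorem~\ref{stable} does this for every extreme ray of rank at least 2. For $U_{2,3}$ it says that if $X$ and $Y$ are independent and $Z$ is arbitrary, then
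\begin{multline}\label{eq:intro}
\min_{v\in\mathbb{Z}_{>0}}|H(X)-\log v|\le C\big[I(X;Z)+I(Y;Z)\\
+H(X|Y,Z)+H(Y|X,Z)+H(Z|X,Y)\big]
\end{multline}
with an absolute constant $C$. So the gaps of \cite{zy97} extend to relatively open subsets of a facet. When $Z=X+Y$ in an abelian group, \eqref{eq:intro} follows from an inverse theorem of Green, Manners and Tao \cite{gmt}. Our proof uses no group structure. It makes quantitative the comparison of point masses used on exact faces in \cite{zy97,lc1,hc1}.

Section~\ref{sec2} fixes the notation and states the pair condition. Section~\ref{sec3A} gives the construction and Section~\ref{sec3B} the inequality. They are combined in Section~\ref{sec3C} for cones, and in Section~\ref{sec3D} for faces of $\Gamma_n$ with $n\le5$. Section~\ref{sec3E} finds the asymptotic shape of the gaps on the face spanned by $U_{2,3}$ and two copies of $U_{1,2}$.

\section{Problem formulation}\label{sec2}
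\subsection{Preliminaries on faces}
We write $iK$ for $K\cup\{i\}$. A \emph{triple} $(i;j|K)$ consists of $K\subseteq N_n$ and $i,j\in N_n\setminus K$, where $i=j$ is allowed. For a set function $\bh$ put
\[
\bh(i;j|K)=\bh(iK)+\bh(jK)-\bh(K)-\bh(ijK),
\]
and omit $K$ when it is empty. For an entropy function this is $I(X_i;X_j|X_K)$, which equals $H(X_i|X_K)$ if $i=j$.

The cone $\Gamma_n$ is given by $\bh(\varnothing)=0$ and the nonnegativity of all triples \cite[Chapter 14]{yeung}. Let $\cI(F)$ be the set of triples that vanish on a face $F$. A polymatroid lies in $F$ exactly when it vanishes on $\cI(F)$.

\subsection{Preliminaries on extreme rays}
As in \cite{hc1}, an extreme ray $P$ of $\Gamma_n$ is identified with its smallest nonzero integer point $\br=\br_P$. The values of $\br$ have greatest common divisor 1, and $\br(N_n)$ is the \emph{rank} of $P$. An element $i$ is a \emph{loop} if $\br(i)=0$, and the set $S$ of nonloops is the \emph{support} of $P$. A matroid of positive rank spans an extreme ray exactly when it is connected after its loops are deleted \cite{nguyen}. Put
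\[
\chi_P=\{v\in\mathbb{Z}_{>0}:(\log v)\br\in\Gamma_n^*\},
\]
so that $1\in\chi_P$. The ray $P$ is \emph{entropic} if it contains a nonzero entropy function.

A polymatroid $\bg$ is \emph{representable} if $\bg(A)=\dim\sum_{i\in A}V_i$ for subspaces $V_i$ of a vector space over a finite field $\mathbb{F}_q$. In that case $(\log q)\bg\in\Gamma_n^*$. We call $P$ \emph{linear} if a positive integer multiple of $\br$ is representable.

For nonempty $\alpha\subseteq N_n$, the rank-1 matroid with support $\alpha$ has rank function $\bu_\alpha$, equal to 1 on the sets that meet $\alpha$ and to 0 on the others. These are the extreme rays of rank 1, and $b\bu_\alpha\in\Gamma_n^*$ for all $b\ge0$. Note that
\begin{equation}\label{eq:u}
\bu_\alpha(i;j|K)=
\begin{cases}
1,& i,j\in\alpha\text{ and }K\cap\alpha=\varnothing,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
We use freely that $\Gamma_n^*$ is closed under addition \cite[Lemma 15.3]{yeung}.

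\subsection{The cones $(P,\cA)$}
Let $\cA$ be a family of nonempty subsets of $N_n$. The cone $(P,\cA)$ consists of the polymatroids
\begin{equation}\label{eq:cone}
\bh=a\br+\sum_{\alpha\in\cA}b_\alpha\bu_\alpha,\qquad a,b_\alpha\ge0.
\end{equation}
It need not be a face. Extending the term of \cite{hc1}, we call a cone or a face \emph{all-entropic} if its relative interior lies in $\Gamma_n^*$. For $(P,\cA)$ this means that \eqref{eq:cone} is an entropy function whenever all coefficients are positive.

\begin{definition}\label{link}
The family $\cA$ \emph{links} $P$ if there is a set $\beta\supseteq S$ such that, for all $i,j\in\beta$, either $\br(i;j)>0$ or $\{i,j\}\subseteq\alpha\subseteq\beta$ for some $\alpha\in\cA$.
\end{definition}

For a matroid without loops we must take $\beta=N_n$. The condition then says that every two distinct nonparallel elements lie in a common member of $\cA$.

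\begin{example}\label{ex1}
A simple connected matroid on $n\ge3$ elements is linked by the edges of a graph on $N_n$ exactly when the graph is complete. It is linked by the three sets $N_n\setminus\{1\}$, $N_n\setminus\{2\}$, $N_n\setminus\{3\}$, but never by two proper subsets. For $n=7$ it is linked by the lines of a Fano plane. Loops matter: $U_{2,3}$ on $\{1,2,3\}$ with loops $4,5,6$ is not linked by $\{124,135,236\}$. Indeed, $\beta$ would have to contain 4 and 5, and no member contains both.
\end{example}

\section{Entropy functions on the cones $(P,\cA)$}
From now on, $P$ is an extreme ray of rank at least 2, with rank function $\br$ and support $S$. Since $\Gamma_2$ is spanned by rank-1 matroids, $|S|\ge3$.

\subsection{Entropy functions on $(P,\cA)$ when $\cA$ links $P$}\label{sec3A}

\begin{lemma}\label{mix}\textup{\cite{matus07}, \cite[Lemma 6]{csirmaz}}
Let $\bg\in\Gamma_n^*$ satisfy $\bg(i)=0$ for all $i$ outside a nonempty set $\beta$. Then $\lambda\bg+\varepsilon\bu_\beta\in\Gamma_n^*$ for all $\lambda\ge0$ and $\varepsilon>0$.
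\end{lemma}

The cited statement has $\beta=N_n$, and this form follows by adjoining constant variables. The next lemma is a special case of the Dilworth truncation by a generic hyperplane \cite{lovasz}. We include its short proof.

\begin{lemma}\label{cut}
Let $\bg$ be representable and $\beta\ne\varnothing$. If $\bg(i)=0$ for $i\notin\beta$ and $\bg(i;j)>0$ for all $i,j\in\beta$, then $\bg-\bu_\beta$ is representable.
\end{lemma}
\begin{proof}
Let the subspaces $V_i$ represent $\bg$. For $i,j\in\beta$ we have $V_i\cap V_j\neq0$. After a finite extension of the field, there is a linear functional $\varphi$ that vanishes identically on none of these intersections. Put $V_i'=V_i\cap\ker\varphi$.

Let $i\in A\subseteq\beta$. For each $j\in A$ choose $w_j\in V_i\cap V_j$ with $\varphi(w_j)=1$. Then $V_j=V_j'+\langle w_j\rangle$ and $w_j-w_i\in V_i'$. Hence
\[
\sum_{j\in A}V_j=\Big(\sum_{j\in A}V_j'\Big)\oplus\langle w_i\rangle ,
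\]
so the subspaces $V_j'$ represent $\bg-\bu_\beta$.
\end{proof}

\begin{proposition}\label{fill}
Suppose that $P$ is linear, or that $P$ is entropic and $\br(i;j)=0$ for all $i\ne j$. If $\cA$ links $P$, then $(P,\cA)$ is all-entropic.
\end{proposition}
\begin{proof}
Take $\beta$ as in Definition~\ref{link}. In the first case choose $\kappa\ge1$ with $\kappa\br$ representable, and in the second case let $\kappa=0$. By taking direct sums of subspaces,
\[
\bg=\kappa\br+\sum_{\alpha\in\cA,\ \alpha\subseteq\beta}\bu_\alpha
\]
is representable. In both cases $\bg(i;j)>0$ for distinct $i,j\in\beta$, and hence also for $i=j$. So $\bg-\bu_\beta$ is representable by Lemma~\ref{cut}.

Let all coefficients in \eqref{eq:cone} be positive. For small $\varepsilon>0$,
\begin{multline*}
\bh=\Big[\varepsilon(\bg-\bu_\beta)+\frac{\varepsilon}{2}\bu_\beta\Big]\\
+\Big[(a-\kappa\varepsilon)\br+\frac{\varepsilon}{2}\bu_\beta\Big]+\sum_{\alpha\in\cA}b'_\alpha\bu_\alpha
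\end{multline*}
with $a-\kappa\varepsilon\ge0$ and all $b'_\alpha\ge0$. Both brackets are entropy functions by Lemma~\ref{mix}. Therefore so is $\bh$.
\end{proof}

\subsection{Entropy functions near an extreme ray}\label{sec3B}
We measure how far a polymatroid $\bh$ is from $P$ by
\[
\delta=\delta_P(\bh)=\max\{\bh(i;j|K):\br(i;j|K)=0\}.
\]
For a face $F$, let $\cG=\cG(F,P)$ be the smallest family of subsets of $N_n$ such that
\begin{itemize}
\item every set that meets $S$ is in $\cG$;
\item every superset of a member of $\cG$ is in $\cG$; and
\item if $(i;j|K)\in\cI(F)$ and $iK,jK\in\cG$, then $K\in\cG$.
\end{itemize}
This is the analogue of a modular cut of a matroid \cite[Section 7.2]{oxley}.

\begin{definition}\label{pin}
The face $F$ \emph{pins} $P$ if $\cG$ contains a set $K$ of loops of $P$, possibly empty, such that for each $k\in K$ there is $i\in S$ with $(i;k)\in\cI(F)$.
\end{definition}

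In particular, $F$ pins $P$ if $\varnothing\in\cG$. This happens as soon as $(i;j)\in\cI(F)$ for two elements $i,j\in S$.

Put $\rho(y)=\min\{y^2,|y|\}$, and for a real random variable $\xi$ put $\|\xi\|=(\E\rho(\xi))^{1/2}$. The function $\sqrt\rho$ is even, and it is increasing and concave on $[0,\infty)$, so it is subadditive. With Minkowski's inequality we get
\[
\|\xi+\xi'\|\le\|\xi\|+\|\xi'\|,\qquad \|\lambda\xi\|\le\max\{1,|\lambda|\}\|\xi\|.
\]
Let $\psi(y)=e^{-y}-1+y$. Then $\psi(y)\ge y^2/2$ for $y\le0$, $\psi(y)\ge y^2/3$ for $0\le y\le1$, and $\psi(y)\ge y/e$ for $y\ge1$. Hence $\rho\le3\psi$.

For a random vector with probability mass function $p$ and entropy function $\bh$, define the random set function
\[
\ell(A)=-\log p(X_A),
\]
so that $\E\ell=\bh$. The following is a variant of Pinsker's estimate for the information density \cite{pinsker}.

\begin{lemma}\label{density}
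For every triple, $J=\ell(i;j|K)$ satisfies
\[
\E e^{-J}\le1\quad\text{and}\quad\tfrac13\|J\|^2\le\E\psi(J)\le\bh(i;j|K).
\]
\end{lemma}
\begin{proof}
If $i=j$, then $J\ge0$. If $i\ne j$, then $\E e^{-J}$ is the sum of $p(x_{iK})p(x_{jK})/p(x_K)$ over the support of $X_{ijK}$, which is at most 1. In both cases $\E\psi(J)\le\E J=\bh(i;j|K)$.
\end{proof}

\begin{lemma}\label{descent}
Let $T$ be a real function of $X_{N_n}$, and let $d(A)$ be the minimum of $\|T-\varphi(X_A)\|$ over real functions $\varphi$. If $\bh(i;j|K)=0$, then $d(K)\le2d(iK)+d(jK)$.
\end{lemma}
\begin{proof}
Let $Y=\varphi(X_{iK})$ and $Y'=\varphi'(X_{jK})$ attain the two minima. They are independent given $X_K$. By averaging over $Y'$, for each $x_K$ there is a number $c(x_K)$ with
\[
\E[\rho(Y-c(x_K))\,|\,x_K]\le\E[\rho(Y-Y')\,|\,x_K].
\]
Thus $\|Y-c(X_K)\|\le\|Y-Y'\|\le d(iK)+d(jK)$. Adding $\|T-Y\|$ gives the claim.
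\end{proof}

\begin{lemma}\label{flat}
Let $Y$ be a finite-valued random variable, $s\in\mathbb{R}$ and $\xi=-\log p(Y)-s$. If $\|\xi\|^2\le\varepsilon\le1/100$, then $|H(Y)-s|\le2\sqrt\varepsilon$, and $|H(Y)-\log m|\le4\varepsilon$ for a positive integer $m$.
\end{lemma}
\begin{proof}
Put $\mu=\E\xi=H(Y)-s$. Splitting at $|\xi|=1$ gives $|\mu|\le\sqrt\varepsilon+\varepsilon$. Let $m$ be the number of values of $Y$ at which $|\xi|\le1$. Then $me^{-s}=\E[e^\xi1_{|\xi|\le1}]$. For every real $y$,
\[
|e^y1_{|y|\le1}-1-y|\le2\rho(y).
\]
So $me^{-s}=1+z$ with $|z-\mu|\le2\varepsilon$, and $|z|\le1.3\sqrt\varepsilon$. In particular $m>0$. Since $|\log(1+z)-z|\le z^2\le2\varepsilon$, we obtain $|\log m-s-\mu|\le4\varepsilon$.
\end{proof}

\begin{theorem}\label{stable}
For every extreme ray $P$ of rank at least 2 there are $C,c>0$ with the following property. Let $F$ be a face that pins $P$, let $\bh\in F^*$, and let $\delta=\delta_P(\bh)$.
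\begin{enumerate}
\item For each $A\subseteq N_n$ there is a positive integer $m_A$ with $|\bh(A)-\log m_A|\le C\delta$.
\item If $\delta\le c\,e^{-3\bh(N_n)}$, then one can take $m_A=v^{\br(A)}$ for a single $v\in\chi_P$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $N=N_n$. Implied constants depend only on $P$ and $n$. Every nonnegative number is within $\log2$ of the logarithm of a positive integer. So, by enlarging $C$ and decreasing $c$, we may assume that $\delta$ is smaller than any given constant.

\emph{Step 1: $\ell$ is close to a random multiple of $\br$.} Suppose that a set function $\mathbf{f}$ vanishes on $\varnothing$ and on every triple on which $\br$ vanishes. Then $\br\pm\varepsilon\mathbf{f}\in\Gamma_n$ for small $\varepsilon$, and extremality makes $\mathbf{f}$ a multiple of $\br$. Hence, on the functions with $\mathbf{f}(\varnothing)=0$, the linear functional $\mathbf{f}(A)-\br(A)\mathbf{f}(N)/\br(N)$ is a fixed linear combination of these triples. Put $T=\ell(N)/\br(N)$. Lemma~\ref{density} gives
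\begin{equation}\label{eq:T}
\|\ell(A)-\br(A)T\|=O(\sqrt\delta)\qquad(A\subseteq N).
\end{equation}

\emph{Step 2: $T$ is close to a constant.} By \eqref{eq:T}, $d(A)=O(\sqrt\delta)$ when $A$ meets $S$. The function $d$ does not increase when $A$ grows. With Lemma~\ref{descent}, applied at most $2^n$ times, we get $d(A)=O(\sqrt\delta)$ for every $A\in\cG$.

Take $K$ as in Definition~\ref{pin} and $\varphi$ with $\|T-\varphi(X_K)\|=O(\sqrt\delta)$. For $k\in K$, let $x_k^0$ be a most likely value of $X_k$, and let $E_k$ be the event $X_k\ne x_k^0$. Since $\br(k;k)=0$, we have $\bh(k)\le\delta$, so $\Pr(E_k)\le1-e^{-\delta}\le\delta$. Put $t=\varphi(x_K^0)$. Outside the events $E_k$ we have $\varphi(X_K)=t$, whence
\[
\|T-t\|\le O(\sqrt\delta)+\sum_{k\in K}\|(T-t)1_{E_k}\|.
\]
Given $k$, choose $i\in S$ with $X_i$ independent of $X_k$. Then $T_i=\ell(i)/\br(i)$ is independent of $E_k$, and $\|T-T_i\|=O(\sqrt\delta)$ by \eqref{eq:T}. Therefore
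\begin{align*}
\|(T-t)1_{E_k}\|&\le\|T-T_i\|+\sqrt\delta\,\|T_i-t\|\\
&\le O(\sqrt\delta)+\sqrt\delta\,\|T-t\|.
\end{align*}
For $n\sqrt\delta\le1/2$ it follows that $\|T-t\|=O(\sqrt\delta)$. By \eqref{eq:T},
\begin{equation}\label{eq:t}
\|\ell(A)-t\br(A)\|^2=O(\delta)\qquad(A\subseteq N).
\end{equation}
Lemma~\ref{flat}, applied to each $X_A$, proves part 1), with $m_\varnothing=1$. It also gives
\begin{equation}\label{eq:m}
\log m_A=t\br(A)+O(\sqrt\delta).
\end{equation}

\emph{Step 3: rounding.} Put $Q=e^{\bh(N)}$ and $\eta=\sqrt{Q\delta}$. Then $m_A=O(Q)$, and the hypothesis of part 2) says that $Q\eta\le\sqrt c$. For small $c$, two positive integers of size $O(Q)$ whose ratio is $1+O(\eta)$ are therefore equal. We use this three times.

Let $\cT$ be the set of tuples $x$ with $|{-\log p(x)}-t\br(N)|\le1$. By \eqref{eq:t}, the mass outside $\cT$ is $O(\delta)=O(\eta^2/Q)$. For $x\in\cT$ we have $1/p(x)=O(Q)$, so the single term of \eqref{eq:t} at $x$ gives $\rho(-\log p(x_A)-t\br(A))=O(\eta^2)$. With \eqref{eq:m},
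\[
p(x_A)=(1+O(\eta))/m_A\qquad(x\in\cT,\ A\subseteq N).
\]
Hence the number of tuples of $\cT$ that agree with a given $x\in\cT$ on $A$ is $(1+O(\eta))m_N/m_A$. This number is thus an integer $w_A$ that does not depend on $x$.

Under the uniform distribution on $\cT$, the marginal on $A$ is uniform on $w_\varnothing/w_A=(1+O(\eta))m_A$ values, that is, on exactly $m_A$ values. So $\bg(A)=\log m_A$ is an entropy function. Moreover, $m_B/m_A=w_A/w_B$ is an integer for $A\subseteq B$.

If $\br(i;j|K)=0$, then by \eqref{eq:m} the integers $m_{iK}/m_K$ and $m_{ijK}/m_{jK}$ have ratio $1+O(\eta)$. They are equal, so $\bg(i;j|K)=0$. As in Step 1, $\bg=(\log v)\br$ for a real $v\ge1$. The powers $v^{\br(A)}=m_A$ are integers and the exponents have greatest common divisor 1. So $v$ is rational, and hence an integer. Thus $v\in\chi_P$.
\end{proof}

Theorem~\ref{stable} always applies to a facet containing $P$. Indeed, $\bu_S$ is not on the ray $P$, so by \eqref{eq:u} there are distinct $i,j\in S$ with $\br(i;j)=0$, and the facet $\bh(i;j)=0$ pins $P$. By part 2), every non-entropic point of $P$ has a neighborhood in this facet that contains no entropy function. For $P=U_{2,3}$, part 1) is \eqref{eq:intro}.

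The linear dependence on $\delta$ cannot be improved in general, by the characterization in \cite{matus06}. The independence must be exact, since for entropic $P$, Lemma~\ref{mix} makes $a\br+\varepsilon\bu_S$ an entropy function for all $a,\varepsilon>0$.

\subsection{All-entropic cones $(P,\cA)$}\label{sec3C}

\begin{lemma}\label{linkpin}
If $\cA$ does not link $P$, then $(P,\cA)$ lies in a face that pins $P$.
\end{lemma}
\begin{proof}
Let $F$ be the face cut out by the triples that vanish on $\br$ and on every $\bu_\alpha$, $\alpha\in\cA$. Suppose that $\varnothing\notin\cG(F,P)$. Choose a maximal set $K\notin\cG$ and put $\beta=N_n\setminus K$. Then $K$ consists of loops of $P$, so $\beta\supseteq S$.

Let $i,j\in\beta$. By maximality $iK,jK\in\cG$, so $(i;j|K)\notin\cI(F)$. Hence either $\br(i;j)=\br(i;j|K)>0$, or $\bu_\alpha(i;j|K)>0$ for some $\alpha\in\cA$. By \eqref{eq:u}, the latter means $\{i,j\}\subseteq\alpha\subseteq\beta$. So $\cA$ links $P$, a contradiction.
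\end{proof}

\begin{theorem}\label{main}
Let $P$ be an extreme ray of $\Gamma_n$ of rank at least 2, and write $b=\sum_\alpha b_\alpha$ in \eqref{eq:cone}.
\begin{enumerate}
\item Suppose that $\cA$ does not link $P$. For every $a_0>0$ there is $C$ such that each entropy function \eqref{eq:cone} with $a\le a_0$ satisfies
\begin{equation}\label{eq:gap}
|a-\log v|\le Cb
\end{equation}
for some $v\in\chi_P$. If $P$ is a matroid, then \eqref{eq:gap} also holds for all $a$, with a single $C$ and some positive integer $v$.
\item Suppose that $P$ is linear, or that $P$ is entropic and $\br(i;j)=0$ for all $i\ne j$. Then $(P,\cA)$ is all-entropic if and only if $\cA$ links $P$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{linkpin}, Theorem~\ref{stable} applies in part 1). By \eqref{eq:u} we have $\delta_P(\bh)\le b$, and clearly $|\bh(A)-a\br(A)|\le b$. Put $b_0=\min\{1,c\,e^{-3(a_0\br(N_n)+1)}\}$. If $b\le b_0$, then part 2) of Theorem~\ref{stable} gives \eqref{eq:gap}. If $b>b_0$, then $a\le(a_0/b_0)b$, and we take $v=1$. For a matroid, use part 1) of Theorem~\ref{stable} with $A$ a single nonloop.

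The inequality \eqref{eq:gap} fails for $a=\log(3/2)$ and small $b$. So a cone with a non-linking family is not all-entropic, and part 2) follows from Proposition~\ref{fill}.
\end{proof}

\begin{example}
Each of the six faces $(U_{3,4},\{ij\})$ is of Chen-Yeung type, so $e^a$ is an integer on it however large $b_{ij}$ is \cite{hc1}. By Theorem~\ref{main}, arbitrarily small positive amounts of all six rank-1 matroids allow every $a$, while small amounts of five of them keep $a$ near the logarithm of an integer. For the family of all pairs, the all-entropic half can also be deduced from \cite{mc}.
\end{example}

Part 2) leaves one kind of entropic matroid undecided. We do not know whether linking is sufficient when the matroid has parallel elements and is not linear.

\subsection{All-entropic faces of $\Gamma_n$ for $n\le5$}\label{sec3D}
We now allow faces whose other extreme rays have any rank. Say that a face $F$ \emph{covers} an extreme ray if $\bu_\beta\in F$ for some $\beta$ containing the support of the ray.

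\begin{proposition}\label{twoloops}
If $P$ has at most two loops, then every face $F$ covers $P$ or pins $P$.
\end{proposition}
\begin{proof}
Suppose that $F$ does not cover $P$ and that $\varnothing\notin\cG$. The sets outside $\cG$ consist of loops, and they form a family closed under taking subsets.

Assume first that they are exactly the subsets of one set $K$, and put $\beta=N_n\setminus K$. No triple $(i;j|K')$ with $i,j\in\beta$ and $K'\subseteq K$ lies in $\cI(F)$, since it would force $K'\in\cG$. By \eqref{eq:u}, $\bu_\beta\in F$, a contradiction.

Hence $P$ has two loops $k$ and $l$, and the sets outside $\cG$ are $\varnothing$, $\{k\}$ and $\{l\}$. Since $\bu_{kS}\notin F$, there is $(i;j|K')\in\cI(F)$ with $i,j\in kS$ and $K'\subseteq\{l\}$. If $K'=\{l\}$, or if $i,j\in S$, then $iK',jK'\in\cG$ and so $K'\in\cG$, which is false. Thus $K'=\varnothing$ and, say, $j=k$. If also $i=k$, then $\bh(k)=0$ on $F$, and we may replace $i$ by any element of $S$. So $(i;k)\in\cI(F)$ for some $i\in S$. The same holds for $l$, and the set $\{k,l\}\in\cG$ shows that $F$ pins $P$.
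\end{proof}

\begin{theorem}\label{faces}
Let $F$ be a face of $\Gamma_n$ of any dimension.
\begin{enumerate}
\item If $n\le5$ and all extreme rays of $F$ are entropic, then $F$ is all-entropic if and only if it covers each of them.
\item If $n\le4$, then $F$ is all-entropic if and only if it contains no V\'amos ray and covers each of its extreme rays.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\br_1,\dots,\br_m$ span the extreme rays of $F$, all entropic, and suppose that $\bu_{\beta_s}\in F$ covers the $s$th ray. If $\bh$ is in the relative interior of $F$, then $\bh-\varepsilon\sum_s\bu_{\beta_s}\in F$ for small $\varepsilon>0$. So $\bh=\sum_s(\lambda_s\br_s+\varepsilon\bu_{\beta_s})$ with $\lambda_s\ge0$, and $\bh\in\Gamma_n^*$ by Lemma~\ref{mix}.

Conversely, let $P$ be an extreme ray of $F$ that is not covered. Its rank is at least 2, so it has at most $n-3\le2$ loops, and $F$ pins it by Proposition~\ref{twoloops}. Choose $a$ with $a\br(N_n)=\log(3/2)$. By Theorem~\ref{stable}, a neighborhood of $a\br$ in $F$ contains no entropy function. This neighborhood meets the relative interior of $F$, which proves part 1).

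For $n\le4$, all extreme rays are entropic except the six V\'amos rays of $\Gamma_4$. These are not contained in $\overline{\Gamma_4^*}$ \cite{zy98}, \cite[Section 3.4]{csirmaz}, so they lie on no all-entropic face. Part 2) follows.
\end{proof}

The sufficiency in part 1) holds for every $n$. We do not know whether the necessity does. The next example shows that Proposition~\ref{twoloops} fails with three loops.

\begin{example}
Let $P$ be $U_{2,3}$ on $\{1,2,3\}$ with loops $4,5,6$. Let $F$ be the face of $\Gamma_6$ given by $\bh(k;l)=\bh(1;2|kl)=0$ for all distinct $k,l\in\{4,5,6\}$. If $\bu_\beta\in F$ and $1,2\in\beta$, then $\beta$ meets each pair $kl$ and contains none, which is impossible. So $F$ does not cover $P$.

Let $(X_4,X_5,X_6)$ equal $111$ with probability $\varepsilon^2$, each of $100$, $010$, $001$ with probability $\varepsilon-\varepsilon^2$, and $000$ otherwise. These bits are pairwise independent, and any two of them reveal whether $111$ occurred. On that event let $(X_1,X_2,X_3)$ be a uniform triple with sum zero in $\mathbb{Z}_v$, and otherwise let all three take a blank value. The entropy function lies in $F$. With $\varepsilon^2=a/\log v$ and $v\to\infty$, it tends to $a\br$, for any $a>0$. By Theorem~\ref{stable}, $F$ does not pin $P$.
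\end{example}

\subsection{Entropy functions on $(U_{2,3},\{13,23\})$}\label{sec3E}
For this cone we can find the asymptotically best constants on both sides of \eqref{eq:gap}. Write $(a,b_1,b_2)$ for $a\br_{U_{2,3}}+b_1\bu_{13}+b_2\bu_{23}$, and put $b=b_1+b_2$. The cone is the 3-dimensional face of $\Gamma_3$ on which $X_1$ and $X_2$ are independent and any two variables determine the third. On it,
\[
\bh(1)=a+b_1,\qquad\bh(2)=a+b_2,\qquad\bh(3)=a+b.
\]

\begin{theorem}\label{stair}
Let $a,b_1,b_2\ge0$.
\begin{enumerate}
\item If $a\le\log v\le a+b$ for a positive integer $v$, then $(a,b_1,b_2)\in\Gamma_3^*$.
\item For every $\varepsilon>0$ there is $b_0>0$ with the following property. If $(a,b_1,b_2)\in\Gamma_3^*$, and $b\le b_0$ or $a\ge\log(1/b_0)$, then some positive integer $v$ satisfies
\[
a-\varepsilon b\le\log v\le a+(1+\varepsilon)b.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
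For part 1), we may decrease $b_1$ and $b_2$ until $a+b=\log v$, because multiples of $\bu_{13}$ and $\bu_{23}$ can be added back. For $0\le\tau\le\min\{b_1,b_2\}$, take independent $X_1,X_2$ on $\mathbb{Z}_v$ with $H(X_k)=a+b_k-\tau$. Choose their laws on the segment from a point mass to the uniform law, so that they depend continuously on $\tau$. Put $X_3=X_1+X_2$ and
\[
a'=H(X_1)+H(X_2)-H(X_3).
\]
At $\tau=0$ we have $a'\ge2a+b-\log v=a$. At the other end we have $a'\le\min\{H(X_1),H(X_2)\}=a$. So $a'=a$ for some $\tau$, and the entropy function is then $(a,b_1-\tau,b_2-\tau)$. Adding $\tau(\bu_{13}+\bu_{23})$ proves part 1).

For part 2), if $b>b_0\ge e^{-a}$, then $v=\lceil e^a\rceil$ works. So it suffices to treat small $b$. The face pins $U_{2,3}$, and $\delta\le b$. By \eqref{eq:t} and Lemma~\ref{flat}, the variables $\xi_k=\ell(k)-\bh(3)$ satisfy
\[
\|\xi_k\|^2=O(b)\qquad(k=1,2,3).
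\]
Here $\ell(13)=\ell(23)=\ell(1)+\ell(2)$. Hence $J_1=\xi_3-\xi_1$ equals $\ell(2;3)$, and $J_2=\xi_3-\xi_2$ equals $\ell(1;3)$. By Lemma~\ref{density},
\begin{equation}\label{eq:J}
\E e^{-J_1}\le1,\qquad\E\psi(J_1)+\E\psi(J_2)\le b.
\end{equation}
Fix $L\ge2$. Let $B$ be the event $\xi_1\le L$, and let $v$ be the number of values of $X_1$ on $B$. Then $\pi=\Pr(B^c)=O(b/L)$. We may assume that $\pi\le1/2$, so $v\ge1$.

\emph{Lower bound on $\log v$.} Put $W=-\log p(X_1|X_3)=\ell(2)-J_1$. Then $\E W=a$ and $\E[e^W1_B]\le v$, so
\[
\E[(W-\log v)1_B]\le\E[(e^W/v-1)1_B]\le\pi.
\]
On $B^c$ we use that $X_2$ is independent of $B$, and that $-J_1\le\sqrt L+2\psi(J_1)/\sqrt L$. This gives
\[
\E[(W-\log v)1_{B^c}]\le\pi(a+b_2-\log v)+\pi\sqrt L+\frac{2b}{\sqrt L}.
\]
Adding the two estimates and dividing by $1-\pi$, we obtain
\begin{equation}\label{eq:low}
a-\log v\le O(b/\sqrt L).
\end{equation}

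\emph{Upper bound on $\log v$.} Put $f=e^{\xi_1}1_B-1$, and let $g$ be the point of $[-1,L]$ nearest to $-\xi_3$. Then $1+\E f=ve^{-\bh(3)}$. Also $0\le1+g\le e^{-\xi_3}$, so $(1+f)(1+g)\le e^{-J_1}$. By \eqref{eq:J},
\begin{equation}\label{eq:fg}
\log v-\bh(3)\le\E f\le-\E g-\E[fg].
\end{equation}

Since $\E\xi_3=0$, we have $-\E g\le\E[|\xi_3|1_{\xi_3<-L}]$. Suppose that $\xi_3<-L$. If $J_k\le\xi_3/2$ for some $k\in\{1,2\}$, then $|\xi_3|\le4J_k^2/L\le8\psi(J_k)/L$. Otherwise $\xi_1,\xi_2<\xi_3/2<-1$, and $|\xi_3|\le2\rho(\xi_1)\rho(\xi_2)$. By \eqref{eq:J} and the independence of $X_1$ and $X_2$,
\[
-\E g\le8b/L+O(b^2).
\]

Let $O_L$ denote a bound whose constant depends on $L$. The variables $f$ and $g$ are $O_L(1)$, with $f^2=O_L(\rho(\xi_1))$ and $g^2=O_L(\rho(\xi_3))$. So $\E f^2$ and $\E g^2$ are $O_L(b)$. Moreover, $|g+\xi_3|\le\rho(\xi_3)$ gives $|\E g|=O(b)$. Let $\E'$ denote expectation under the product of the laws of $X_1$ and $X_3$. By Jensen's inequality,
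\begin{align*}
-L\,\E[fg]-b_1&=\E[-Lfg-\ell(1;3)]\le\log\E'e^{-Lfg}\\
&\le L|\E f||\E g|+O_L(\E f^2\,\E g^2)\\
&=O_L(b^{3/2}).
\end{align*}
Substituting both estimates into \eqref{eq:fg} yields
\begin{equation}\label{eq:up}
\log v\le a+b+9b/L+O_L(b^{3/2}).
\end{equation}
Now choose $L$ large and then $b_0$ small in \eqref{eq:low} and \eqref{eq:up}.
\end{proof}

When $b_2=0$, the condition in part 1) is also necessary \cite{matus06}. In general $\varepsilon$ cannot be replaced by 0. Two independent, heavily biased bits and their sum modulo 2 give a point with $a>0$ and $a+b$ arbitrarily small (compare \cite{tt,inj}). Adding $(\log v)\br_{U_{2,3}}$ to such a point places $[a,a+b]$ strictly between $\log v$ and $\log(v+1)$.

\begin{thebibliography}{99}
\bibitem{zy97} Z. Zhang and R. W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, pp. 1982--1986, 1997.
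\bibitem{matus94} F. Mat\'u\v{s}, ``Probabilistic conditional independence structures and matroid theory: Background,'' \emph{Int. J. General Systems}, vol. 22, pp. 185--196, 1994.
\bibitem{ccb} Q. Chen, M. Cheng, and B. Bai, ``Matroidal entropy functions: A quartet of theories of information, matroid, design, and coding,'' \emph{Entropy}, vol. 23, art. 323, 2021.
\bibitem{matus06} F. Mat\'u\v{s}, ``Piecewise linear conditional information inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 236--238, 2006.
\bibitem{cy} Q. Chen and R. W. Yeung, ``Characterizing the entropy function region via extreme rays,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2012, pp. 272--276.
\bibitem{lc1} S. Liu and Q. Chen, ``Entropy functions on two-dimensional faces of polymatroidal region of degree four: Part I: Problem formulation and more,'' arXiv:2305.06250.
\bibitem{lc2} S. Liu, Q. Chen, and M. Cheng, ``Entropy functions on two-dimensional faces of polymatroidal region of degree four: Part II: Information theoretic constraints breed new combinatorial structures,'' arXiv:2510.26552.
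\bibitem{lc3} S. Liu and Q. Chen, ``Entropy functions on two-dimensional faces of polymatroidal region of degree four: Part III: A three-dimensional face characterization completes the proof,'' arXiv:2612.32849.
\bibitem{hc1} K. He and Q. Chen, ``Entropy functions on two-dimensional faces of polymatroid region spanned by a matroid and a rank-one matroid,'' arXiv:2602.03363.
\bibitem{hc2} K. He and Q. Chen, ``Entropy functions on two-dimensional matroidal faces of the polymatroidal region,'' arXiv:2612.38333.
\bibitem{matus07} F. Mat\'u\v{s}, ``Two constructions on limits of entropy functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, pp. 320--330, 2007.
\bibitem{mc} F. Mat\'u\v{s} and L. Csirmaz, ``Entropy region and convolution,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 6007--6018, 2016.
\bibitem{hcg} S. Ho, T. Chan, and A. Grant, ``Non-entropic inequalities from information constraints,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012, pp. 1256--1260.
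\bibitem{tt} H. Tiwari and S. Thakor, ``On characterization of entropic vectors at the boundary of almost entropic cones,'' arXiv:2005.10526.
\bibitem{inj} ``An entropy inequality for coordinatewise injective functions,'' arXiv:2612.43367.
\bibitem{gmt} B. Green, F. Manners, and T. Tao, ``Sumsets and entropy revisited,'' arXiv:2306.13403.
\bibitem{yeung} R. W. Yeung, \emph{Information Theory and Network Coding}. Springer, 2008.
\bibitem{nguyen} H. Q. Nguyen, ``Semimodular functions and combinatorial geometries,'' \emph{Trans. Amer. Math. Soc.}, vol. 238, pp. 355--383, 1978.
\bibitem{csirmaz} L. Csirmaz, ``Exploring the entropic region,'' arXiv:2509.12439.
\bibitem{lovasz} L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}. Academic Press, 1977, pp. 45--86.
\bibitem{oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.
\bibitem{pinsker} M. S. Pinsker, \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.
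\bibitem{zy98} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, pp. 1440--1452, 1998.
\end{thebibliography}
\end{document}
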